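# Dimension-free evaluation bounds for a safeguarded RMIL-type algorithm on outward-pointing equations that are monotone along an unknown subspace

Claude

*Autonomous unpublished manuscript*

**Abstract:** Xia and Wang proved that a modified RMIL conjugate gradient projection algorithm converges for continuous monotone equations $F(x)=0$ that have a solution in a compact convex set $C\subset\mathbb R^n$. We add a safeguard to their algorithm and assume only continuity and an outward condition on $F$ outside $C$, which their hypotheses imply. The results are as follows. (1) The residuals tend to zero, and the safeguard is never used on solvable monotone problems. (2) If $F$ is monotone along some subspace of codimension $r$, the number of evaluations needed to reach residual $\varepsilon$ is bounded independently of $n$. The algorithm knows neither the subspace, nor $r$, nor a modulus of continuity. For Lipschitz maps and $r\ge2$, the bound is $O(\varepsilon^{-(4r+12)}\ln^4(1/\varepsilon))$. (3) For $r\ge3$ and large $n$, every deterministic algorithm needs $\Omega(\varepsilon^{-(4r-8)})$ evaluations on this Lipschitz class. (4) If the outward condition is replaced by solvability, deterministic algorithms need exponentially many evaluations in $n$, already for $r=1$. The bounds count evaluations of $F$ only; the safeguard's other work is very large.

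**Keywords:** nonlinear systems of equations; conjugate gradient method; nonmonotone maps; global convergence; evaluation complexity

## 1. Introduction

### 1.1. Background

Let $C\subset\mathbb R^n$ be nonempty, compact and convex, and let $F:\mathbb R^n\to\mathbb R^n$ be continuous. We study the problem

$$F(x)=0,\qquad x\in C,\tag{1.1}$$

when only values of $F$ are available. A point $x\in C$ with $\|F(x)\|\le\varepsilon$ is called an *$\varepsilon$-solution*.

For monotone $F$, a standard approach combines a conjugate gradient direction with the hyperplane projection step of Solodov and Svaiter [2]. Xia and Wang [1] used a modified Rivaie–Mamat–June–Mohd (RMIL) direction and proved global convergence without Lipschitz continuity. Jin et al. [3] describe a general framework for such methods, and Hamiss et al. [4] recently gave a spectral variant that also dispenses with Lipschitz continuity. Liu et al. [5] treated pseudo-monotone equations.

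As in [6], the property behind these proofs is the Minty condition at a solution $x_*$:

$$F(x)^T(x-x_*)\ge0\quad\text{for all }x.\tag{1.2}$$

Diakonikolas et al. [7] obtained dimension-free bounds for Lipschitz maps under the weak Minty condition, in which the right-hand side of (1.2) is a small negative multiple of $\|F(x)\|^2$. For general Lipschitz maps, Hirsch et al. [8] and Chen and Deng [9] showed that the number of evaluations is exponential in $n$, even when Brouwer's theorem guarantees a solution.

Intermediate results are known for problems given by explicit matrices. Vavasis [10] approximated indefinite quadratic programs at a cost exponential only in the number of negative eigenvalues. Kannan and Theobald [11] approximated equilibria of bimatrix games of fixed rank. In both cases the directions responsible for the difficulty can be computed from the data. We know of no corresponding result for a nonlinear black-box map whose nonmonotone directions are hidden.

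### 1.2. Monotonicity along a subspace

We say that $F$ is *monotone along a linear subspace $V$* if

$$(F(x)-F(y))^T(x-y)\ge0\qquad\text{whenever }x-y\in V.\tag{1.3}$$

Codimension $0$ is ordinary monotonicity, and codimension $n$ is no restriction. Condition (1.3) holds with codimension at most $r$ in each of these cases:

- $F(x)+Hx$ is monotone for a matrix $H$ of rank $r$.
- $F$ is a monotone map plus an arbitrary map with values in an $r$-dimensional subspace.
- $F(x)=\Phi(x,Ax)$, where $A$ has $r$ rows and every $\Phi(\cdot,a)$ is monotone.

In place of solvability we use the *outward condition*:

$$\text{for every }x\notin C\text{ there is }z\in C\text{ with }F(x)^T(x-z)\ge0.\tag{1.4}$$

It follows from (1.2) with $z=x_*$, and hence from the hypotheses of [1].

For example, $F(x)=(x_1^3-x_1,x_2,\dots,x_n)^T$ on $C=[-2,2]^n$ satisfies (1.4), and it satisfies (1.3) with codimension one. It satisfies neither the Minty nor the weak Minty condition at any zero $x_*$. Indeed, along the first axis, $F(x)^T(x-x_*)$ changes sign to first order at each of the other zeros.

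Theorem 1 extends the convergence theorem of [1] to all continuous maps satisfying (1.4). Convergence of the residuals alone could be had by exhaustive search. The substance of the theorem is that, under (1.3), its evaluation bound depends on the codimension of $V$ and not on $n$, although $V$ is unknown. Theorem 2 shows that, for Lipschitz maps, deterministic algorithms and large $n$, the exponent of $1/\varepsilon$ is optimal up to an additive constant.

The safeguard is assembled from known tools of online learning:

- playing a fixed point of a mixture of maps [12];
- localization by a partition of unity [13];
- projected online gradient steps [14] and multiplicative weights [15];
- simulating a mistake-bounded learner, here the perceptron, by finitely many experts [16].

The averaged inequality that these tools produce is an expected variational inequality in the sense of [17]. Our contribution is to localize it near a translate of the hidden subspace, where it yields an actual $\varepsilon$-solution, and to prove the lower bound.

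## 2. Search direction properties and algorithm framework

Fix $x_0\in C$ and $R>0$ with $R\ge2\operatorname{diam}C$. After a translation, $x_0=0$. We write $F_k=F(x_k)$ and denote the Euclidean projection onto a closed convex set $D$ by $P_D$.

First, we recall the iteration of [1]. With $\mu>1$, its direction is $d_0=-F_0$ and

$$d_k=-F_k+\beta_kd_{k-1},\qquad \beta_k=\frac{\min\{|F_k^T(F_k-F_{k-1})|,\|F_k\|^2\}}{\mu(\|F_k\|^2+\|d_{k-1}\|^2)+\|d_{k-1}\|^2}.\tag{2.1}$$

Since $\beta_k\|d_{k-1}\|\le\|F_k\|/(2\mu)$, the constants $P_1=1-\frac1{2\mu}$ and $P_2=1+\frac1{2\mu}$ satisfy

$$F_k^Td_k\le-P_1\|F_k\|^2,\qquad P_1\|F_k\|\le\|d_k\|\le P_2\|F_k\|.\tag{2.2}$$

The step size $t_k$ is the first $t\in\{\xi,\xi\rho,\xi\rho^2,\dots\}$ with $F(x_k+td_k)\neq0$ and

$$-F(x_k+td_k)^Td_k\ge\sigma t\|F(x_k+td_k)\|\|d_k\|^2.\tag{2.3}$$

The requirement of a nonzero value only ensures that the next formula is defined. With $w_k=x_k+t_kd_k$, set

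$$x_{k+1}=P_C[x_k-\gamma\theta_kF(w_k)],\qquad\theta_k=\frac{F(w_k)^T(x_k-w_k)}{\|F(w_k)\|^2}.\tag{2.4}$$

Next, we describe the safeguard. A triple $(r,m,\delta)$ is *admissible* if $r\ge2$ is an integer and $m$ and $R/\delta$ are powers of two with $4\le R/\delta\le m$. Given such a triple and a tolerance $\varepsilon$, put

$$D=\{y:\operatorname{dist}(y,C)\le\delta\},\quad s=\frac Rm,\quad q=m^{-3/2},\quad\kappa=\frac{\varepsilon\delta}{4R^2},\quad G(y)=F(y)+\kappa y.$$

The set $D$ is convex and compact, contains $0$, and has diameter at most $R$. Let $T=T(r,m)$ be the least positive integer with

$$T\ge8m^3\left[9r^2m^2\ln(2rT+1)+2(3m)^r\right].\tag{2.5}$$

Then $m^{r+3}\le T\le c_rm^{r+3}\ln m$, where $c_r$ depends only on $r$.

Let $\pi$ be the projection onto the ball of radius $R$ about $0$ in $\mathbb R^r$, and let $\mathcal A$ be a maximal $s$-separated subset of that ball. Comparing volumes gives $|\mathcal A|\le(3m)^r$. The functions

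$$\psi_a(u)=\frac{(2s-\|\pi(u)-a\|)_+}{\sum_{a'\in\mathcal A}(2s-\|\pi(u)-a'\|)_+},\qquad a\in\mathcal A,$$

form a continuous partition of unity on $\mathbb R^r$.

Let $\mathcal E$ be the set of words $e\in\{0,\pm1,\dots,\pm r\}^T$ with at most $r^2m^2$ nonzero letters. Listing the positions and values of these letters shows that

$$\ln|\mathcal E|\le r^2m^2\ln(2rT+1).\tag{2.6}$$

Each word encodes one possible history of corrections to a guess for $V^\perp$.

**Procedure** $\mathrm{Search}(\varepsilon,r,m,\delta)$

For all $e\in\mathcal E$ and $a\in\mathcal A$, set $p_e=1$, $B_e=0\in\mathbb R^{r\times n}$ and $z_{e,a}=0\in D$. For $t=1,\dots,T$:

1. Define $\varphi_e(y)=\sum_a\psi_a(B_ey)z_{e,a}$ and $\varphi=\sum_ep_e\varphi_e/\sum_ep_e$. Choose $y_t\in D$ with $\|y_t-\varphi(y_t)\|\le qR/8$.
2. If $\|F(P_C[y_t])\|\le\varepsilon$, return $P_C[y_t]$. Otherwise set $g_t=G(y_t)/\|G(y_t)\|$, with $g_t=0$ if $G(y_t)=0$.
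3. For each $e$, multiply $p_e$ by $1+\frac q{8R}\,g_t^T(y_t-\varphi_e(y_t))$.
4. For each $e$ with $e_t=0$, replace every $z_{e,a}$ by $P_D[z_{e,a}-\frac{qR}4\psi_a(B_ey_t)g_t]$.
5. For each $e$ with $e_t=\pm i\ne0$, add $\pm y_t^T/(\sqrt r\,mR)$ to row $i$ of $B_e$.

If no point has been returned, the procedure fails.

The weights stay positive, so $\varphi$ maps $D$ continuously into itself. It has a fixed point by Brouwer's theorem. Hence a search along a fixed dense sequence in $D$ finds $y_t$ after finitely many trials, without evaluating $F$. One call uses at most $2T$ evaluations.

Finally, we combine the two parts.

**Algorithm 1**

1. Choose $\mu>1$, $\sigma>0$, $\xi>0$, $\rho\in(0,1)$ and $\gamma\in(0,2)$. Set $k=0$ and $E=0$.
2. *First phase.* While $E\le R^2$, do the following. Stop if $F_k=0$. Otherwise compute $x_{k+1}$ from (2.1), (2.3) and (2.4), add $\gamma(2-\gamma)\theta_k^2\|F(w_k)\|^2$ to $E$, and increase $k$ by one.
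3. *Second phase.* For $j=1,2,\dots$, call $\mathrm{Search}(2^{-j},r,m,\delta)$ on the admissible triples, in nondecreasing order of $T(r,m)$, until a point is returned. Take this point as $x_{k+1}$ and increase $k$ by one.

## 3. Convergence analysis

The following hypotheses hold throughout this section.

**Assumption S:**

(S1) $C$ is nonempty, compact and convex, and $F$ is continuous on $\mathbb R^n$.

(S2) The outward condition (1.4) holds.

Let $\omega$ be a continuous, concave, nondecreasing function with $\omega(0)=0$ and

$$\|F(x)-F(y)\|\le\omega(\|x-y\|)\qquad\text{for }\|x\|,\|y\|\le2R.$$

Such a function exists by uniform continuity. Concavity gives

$$a\,\omega(b)\le b\,\omega(a)\qquad(0\le a\le b).\tag{3.1}$$

**Lemma 1.** *Let $0<\delta\le R/4$ and $D=\{y:\operatorname{dist}(y,C)\le\delta\}$. Every $y\in D$ satisfies*

$$\delta\|F(y)\|\le\max_{z\in D}F(y)^T(y-z).\tag{3.2}$$

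*Moreover, (1.1) has a solution, and $\|F\|\le\omega(R)$ on $D$.*

*Proof.* There is $z'\in C$ with $F(y)^T(y-z')\ge0$: take $z'=y$ if $y\in C$, and use (1.4) otherwise. If $F(y)\ne0$, the point $z=z'-\delta F(y)/\|F(y)\|$ lies in $D$ and proves (3.2). The case $F(y)=0$ is trivial.

By Brouwer's theorem, some $y\in D$ satisfies $y=P_D[y-F(y)]$. For this point the right-hand side of (3.2) is zero, so $F(y)=0$. Letting $\delta\to0$ and using compactness, we obtain a zero in $C$. The last claim follows because $\operatorname{diam}D\le R$. □

**Lemma 2.** *Let $\varepsilon>0$ and $c_0=P_1/P_2$. Let $\ell_\varepsilon$ be the largest $\ell\le\min\{R,c_0/(4\sigma)\}$ with $\omega(\ell)\le c_0\varepsilon/4$, and put $\lambda_\varepsilon=\min\{\xi P_1\varepsilon,\rho\ell_\varepsilon\}$. Then:*

*(1) An iteration of the first phase with $\|F_k\|>\varepsilon$ uses at most $3+\max\{0,\log_{1/\rho}(\xi P_2\omega(R)/\ell_\varepsilon)\}$ evaluations. In particular, the line search is well defined.*

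*(2) There are at most $1+R^2/(\gamma(2-\gamma)\sigma^2\lambda_\varepsilon^4)$ such iterations.*

*Proof.* Let $\|F_k\|>\varepsilon$, and consider a trial point $w=x_k+td_k$ with $\ell=t\|d_k\|\le\ell_\varepsilon$. Then $\|F(w)-F_k\|\le c_0\|F_k\|/4$. By (2.2),

$$-\frac{F(w)^Td_k}{\|d_k\|}\ge\frac34c_0\|F_k\|>\frac{c_0}4\cdot\frac54\|F_k\|\ge\sigma\ell\|F(w)\|.$$

So this trial is accepted. Since $\|d_k\|\le P_2\omega(R)$, part (1) follows.

It also follows that $t_k\|d_k\|\ge\lambda_\varepsilon$. By (2.3),

$$\theta_k\|F(w_k)\|\ge\sigma t_k^2\|d_k\|^2\ge\sigma\lambda_\varepsilon^2.$$

Thus the iteration increases $E$ by at least $\gamma(2-\gamma)\sigma^2\lambda_\varepsilon^4$, which proves (2). □

The next three lemmas concern one call of Search with an admissible triple $(r,m,\delta)$. We suppose that $F$ is monotone along a subspace $V$ of codimension at most $r$. Let $A$ be an $r\times n$ matrix whose nonzero rows form an orthonormal basis of $V^\perp$. Then $\|Ay\|=\operatorname{dist}(y,V)$, and the Frobenius norm satisfies $\|A\|_{\mathrm F}^2\le r$. A superscript $t$ denotes a value at the start of step $t$.

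**Lemma 3.** *If the call completes all $T$ steps, there is $e\in\mathcal E$ such that $\|(A-B_e^t)y_t\|\le s$ whenever $e_t=0$.*

*Proof.* We construct the word along the sequence $y_1,\dots,y_T$, starting from $B^1=0$. If $\|(A-B^t)y_t\|\le s$, put $e_t=0$ and $B^{t+1}=B^t$.

Otherwise, some coordinate $i$ of $(A-B^t)y_t$ exceeds $s/\sqrt r$ in absolute value. Let $e_t=\pm i$, with the sign of that coordinate, and obtain $B^{t+1}$ by rule 5 of the procedure. Since $\|y_t\|\le R$,

$$\|A-B^{t+1}\|_{\mathrm F}^2\le\|A-B^t\|_{\mathrm F}^2-\frac2{rm^2}+\frac1{rm^2}.$$

This can happen at most $r^2m^2$ times. Hence $e\in\mathcal E$, and $B_e^t=B^t$ for all $t$. □

**Lemma 4.** *If the call completes all $T$ steps, there are weights $\alpha_1,\dots,\alpha_T\ge0$ with positive sum such that:*

*(1) $\|A(y_t-y_{t'})\|\le6s$ whenever $\alpha_t\alpha_{t'}>0$;*

*(2) $\sum_t\alpha_tg_t^T(y_t-z)\le qR\sum_t\alpha_t$ for every $z\in D$.*

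*Proof.* Take $e$ from Lemma 3, and put $I=\{t:e_t=0\}$. By (2.5), $|I|\ge T/2$. Let

$$\ell_t=g_t^T(y_t-\varphi_e^t(y_t)),$$

so that $|\ell_t|\le R$.

At step $t$, the sum of the weights of all words is multiplied by

$$1+\frac q{8R}g_t^T(y_t-\varphi^t(y_t))\le\exp(q^2/64).$$

Hence $\ln p_e^{T+1}\le\ln|\mathcal E|+Tq^2/64$. Since $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, we also have

$$\ln p_e^{T+1}\ge\frac q{8R}\sum_{t=1}^T\ell_t-\frac{Tq^2}{64}.$$

Combining these bounds and removing the at most $r^2m^2$ indices outside $I$, we get

$$\sum_{t\in I}\ell_t\le\frac{8R}q\ln|\mathcal E|+\frac{qRT}4+Rr^2m^2.\tag{3.3}$$

Write $\psi_{a,t}=\psi_a(B_e^ty_t)$ and $W_a=\sum_{t\in I}\psi_{a,t}$, so that $\sum_aW_a=|I|$. For $t\in I$ and $z\in D$, nonexpansiveness of $P_D$ gives

$$\|z_{e,a}^{t+1}-z\|^2\le\|z_{e,a}^t-z\|^2-\frac{qR}2\psi_{a,t}\,g_t^T(z_{e,a}^t-z)+\frac{q^2R^2}{16}\psi_{a,t}.$$

The point $z_{e,a}$ does not move when $t\notin I$. Summing therefore yields

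$$\sum_{t\in I}\psi_{a,t}\,g_t^T(z_{e,a}^t-z)\le\frac{2R}q+\frac{qR}8W_a.\tag{3.4}$$

Define $\Gamma_a=\max_{z\in D}\sum_{t\in I}\psi_{a,t}g_t^T(y_t-z)$, and note that $\ell_t=\sum_a\psi_{a,t}g_t^T(y_t-z_{e,a}^t)$. Apply (3.4) at the maximizer for each $a$, sum over $a$, and add (3.3). This gives

$$\sum_a\Gamma_a\le\frac{3qRT}8+\frac Rq\left(8\ln|\mathcal E|+r^2m^2+2(3m)^r\right)\le\frac{qRT}2\le qR\sum_aW_a.$$

The second inequality uses (2.5), (2.6) and $q^2=m^{-3}$.

Since $\Gamma_a=0$ whenever $W_a=0$, some $a$ has $W_a>0$ and $\Gamma_a\le qRW_a$. For this $a$, put $\alpha_t=\psi_{a,t}$ on $I$ and $\alpha_t=0$ elsewhere. This proves (2).

If $\alpha_t>0$, then $\|\pi(B_e^ty_t)-a\|<2s$. Also $\pi(Ay_t)=Ay_t$, so Lemma 3 gives $\|\pi(B_e^ty_t)-Ay_t\|\le s$. Hence $\|Ay_t-a\|\le3s$, which proves (1). □

**Lemma 5.** *Suppose that, for some $b\in(0,R]$,*

$$\omega(\delta)\le\frac\varepsilon4,\qquad\omega(b)\le\frac{\varepsilon\delta}{8R},\qquad\omega\!\left(\frac Rm\right)\le\frac{\kappa b}{24},\qquad m^{3/2}\ge\frac{8R(\omega(R)+\kappa R)}{\kappa b^2}.\tag{3.5}$$

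*Then the call returns an $\varepsilon$-solution.*

*Proof.* Suppose that the call fails. It suffices to find $\hat y\in\{y_1,\dots,y_T\}$ with

$$\max_{z\in D}F(\hat y)^T(\hat y-z)\le\tfrac34\varepsilon\delta.\tag{3.6}$$

Indeed, Lemma 1 then gives $\|F(P_C[\hat y])\|\le\frac34\varepsilon+\omega(\delta)\le\varepsilon$, so the procedure would have returned a point.

If $G(y_t)=0$ for some $t$, then $\|F(y_t)\|\le\kappa R$, and $\hat y=y_t$ satisfies (3.6). We may therefore assume that all $G(y_t)$ are nonzero.

Let $y$ be a random point that equals $y_t$ with probability proportional to $\alpha_t/\|G(y_t)\|$. Lemma 1 gives $\|G\|\le\omega(R)+\kappa R$ on $D$. By Lemma 4(2) and the last condition in (3.5),

$$\mathbb E\,G(y)^T(y-z)\le qR(\omega(R)+\kappa R)\le\frac{\kappa b^2}8\qquad(z\in D).\tag{3.7}$$

We show that $y$ is concentrated near one point. Let $y'$ be an independent copy of $y$, and write $y-y'=v+v^\perp$ with $v\in V$ and $v^\perp\in V^\perp$. Lemma 4(1) gives $\|v^\perp\|\le6s$. We have

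$$\begin{aligned}(F(y)-F(y'))^T(y-y')={}&(F(y)-F(y'+v^\perp))^Tv\\&+(F(y'+v^\perp)-F(y'))^Tv+(F(y)-F(y'))^Tv^\perp.\end{aligned}$$

The first term is nonnegative by (1.3). The point $y'+v^\perp$ has norm at most $2R$. By (3.1), each of the other two terms is at least $-\omega(\|v^\perp\|)\|y-y'\|$, and $\omega(\|v^\perp\|)\le6\omega(s)$. The third condition in (3.5) now gives

$$(G(y)-G(y'))^T(y-y')\ge\kappa\|y-y'\|^2-\frac{\kappa b}2\|y-y'\|.$$

The expectation of the left-hand side is $2\,\mathbb E\,G(y)^T(y-\mathbb Ey)$. Since $\mathbb Ey\in D$, it is at most $\kappa b^2/4$ by (3.7). Thus $\Delta=(\mathbb E\|y-y'\|^2)^{1/2}$ satisfies

$$\Delta^2-\frac b2\Delta\le\frac{b^2}4,$$

and so $\Delta\le b$. In particular, some possible value $\hat y$ of $y'$ satisfies $\mathbb E\|y-\hat y\|\le b$.

For $z\in D$, write

$$F(\hat y)^T(\hat y-z)=G(y)^T(y-z)-\kappa y^T(y-z)+(F(\hat y)-F(y))^T(y-z)+F(\hat y)^T(\hat y-y).$$

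Take expectations, and use (3.7), Jensen's inequality, Lemma 1 and (3.1). We obtain

$$F(\hat y)^T(\hat y-z)\le\frac{\kappa b^2}8+\kappa R^2+R\omega(b)+b\,\omega(R)\le\frac98\kappa R^2+2R\omega(b)\le\frac{17}{32}\varepsilon\delta.$$

This proves (3.6). □

**Theorem 1.** *Under Assumption S, Algorithm 1 is well defined and has the following properties.*

*(1) Either it stops at a solution of (1.1), or $\|F_k\|\to0$. In the latter case every accumulation point of $\{x_k\}$ is a solution, and $\{x_k\}$ converges if the solution is unique.*

*(2) If (1.2) holds at every solution, in particular if $F$ is monotone, then the second phase is never entered and $\{x_k\}$ converges to a solution.*

*(3) Suppose that $F$ is monotone along some subspace of codimension at most $r$, where $r\ge2$. The number of evaluations made until the first iterate that is an $\varepsilon$-solution is bounded in terms of $\varepsilon$, $r$, $R$, $\omega$ and the parameters $\mu,\sigma,\xi,\rho,\gamma$ only. If $\omega(t)=Lt^\nu$ with $0<\nu\le1$, this number is*

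$$O\!\left(\varepsilon^{-(r+3)(1+\nu)^2/\nu^3}\ln^4\frac1\varepsilon\right)\qquad(\varepsilon\to0).\tag{3.8}$$

*For Lipschitz maps it is $O(\varepsilon^{-(4r+12)}\ln^4(1/\varepsilon))$. The constants depend only on $r,\nu,L,R$ and the parameters.*

*Proof.* For any tolerance $\varepsilon$, we can satisfy (3.5) by choosing first $\delta$, then $b$, and then $m$. These choices depend only on $\varepsilon$, $R$ and $\omega$.

(1) Every map is monotone along $V=\{0\}$. Lemma 5 with $r=\max\{n,2\}$ shows that some admissible triple succeeds for each tolerance. Only finitely many triples precede it, so every iteration of the second phase terminates.

If that phase is entered, its $j$th iterate has residual at most $2^{-j}$. If the first phase continues forever, Lemma 2 shows that $\|F_k\|>\varepsilon$ occurs only finitely often for each $\varepsilon>0$. In both cases $\|F_k\|\to0$. The remaining claims follow from continuity and compactness.

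(2) This is the argument of [1, 2]. For a solution $x_*$, condition (1.2) gives $F(w_k)^T(x_k-x_*)\ge\theta_k\|F(w_k)\|^2$. Hence, by (2.4),

$$\|x_{k+1}-x_*\|^2\le\|x_k-x_*\|^2-\gamma(2-\gamma)\theta_k^2\|F(w_k)\|^2.$$

Thus $E\le\|x_0-x_*\|^2\le R^2$ at all times. Taking for $x_*$ an accumulation point supplied by (1), we see that $\|x_k-x_*\|$ decreases to zero.

(3) Lemma 2 bounds the cost of the first phase in the required form.

In the second phase, fix a tolerance and choose $\delta,b,m$ as above. Put $T=T(r,m)$. Every triple $(r',m',\delta')$ tried up to and including $(r,m,\delta)$ satisfies $(m')^{r'+3}\le T$. Therefore $r'$, $\log_2m'$ and $\log_2(R/\delta')$ are positive integers not exceeding $\log_2T$. By Lemma 5, this tolerance costs at most $2T(\log_2T)^3$ evaluations. Summing over the tolerances $2^{-j}$, down to the first one that is at most $\varepsilon$, proves the general claim.

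Now let $\omega(t)=Lt^\nu$. The first two conditions in (3.5) can be met with

$$\delta\asymp\varepsilon^{1/\nu},\qquad\kappa\asymp\varepsilon^{(1+\nu)/\nu},\qquad b\asymp\varepsilon^{(1+\nu)/\nu^2}.$$

The last two hold once $m$ exceeds suitable constant multiples of

$$\varepsilon^{-(1+\nu)^2/\nu^3}\qquad\text{and}\qquad\varepsilon^{-2(1+\nu)(2+\nu)/(3\nu^2)}.$$

The first of these dominates, because $3(1+\nu)\ge2\nu(2+\nu)$ for $\nu\le1$. It also dominates $R/\delta$. So we may take $m\asymp\varepsilon^{-(1+\nu)^2/\nu^3}$.

Since $T\le c_rm^{r+3}\ln m$, a geometric sum over the tolerances gives (3.8) for the second phase. The first phase costs $O(\varepsilon^{-4/\nu}\ln(1/\varepsilon))$ by Lemma 2, which is smaller. □

Codimensions $0$ and $1$ are covered by taking $r=2$ in part (3). No improvement of the known rates for monotone maps is claimed.

## 4. Worst-case problems

This section tests the exponent in Theorem 1 and the role of (S2) against arbitrary algorithms.

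### 4.1. General setup

An algorithm knows $C$ and $\varepsilon$. It evaluates $F$ at points of $\mathbb R^n$ chosen deterministically from the previous answers, and then outputs a point of $C$. All its other operations are free.

We use the following result of Chen and Deng [9], which sharpens [8].

**Fixed-point lower bound.** *For each $l\ge2$ there are $M,c',\eta_0>0$ with the following property. Let $0<\eta\le\eta_0$. A deterministic algorithm that finds $a$ with $\|a-f(a)\|_\infty\le\eta$ for every $M$-Lipschitz map $f:[0,1]^l\to[0,1]^l$ needs at least $c'\eta^{-(l-1)}$ evaluations of $f$ in the worst case.*

### 4.2. Problems satisfying the outward condition

**Theorem 2.** *For each $r\ge3$ there are $L,R,c,\varepsilon_0>0$, depending only on $r$, with the following property. Let $0<\varepsilon\le\varepsilon_0$ and $n\ge c\varepsilon^{-(4r-8)}+3r+1$. There is a compact convex set $C\subset\mathbb R^n$ of diameter at most $R/2$ on which every deterministic algorithm needs at least $c\varepsilon^{-(4r-8)}$ evaluations to find an $\varepsilon$-solution, in the worst case over $L$-Lipschitz maps that satisfy (1.4) and are monotone along some subspace of codimension $r$.*

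*Proof.* Put $l=r-1$, $h=4\varepsilon^2$ and $\eta=h^2$. Choose $\varepsilon_0$ so that $h<1/2$ and $\eta\le\eta_0$, and choose $c$ so that $c\varepsilon^{-(4r-8)}=c'\eta^{-(l-1)}$. Constants in $O(\cdot)$ depend only on $r$.

Identify $\mathbb C$ with $\mathbb R^2$, and write

$$x=(a,u,y,v)\in\mathbb R^l\times\mathbb C^l\times\mathbb R^{n-3l-1}\times\mathbb R.$$

Take

$$C=[-2,3]^l\times\{\|u\|\le\sqrt l+1\}\times\{\|y\|\le1\}\times[0,1].$$

*The maps.* Let $f$ be as in Section 4.1, and let $P$ be the projection onto $[0,1]^l$. Define $g(a)$ by truncating each coordinate of $(a-f(Pa))/\eta$ to $[-1,1]$. Then $g$ is $O(h^{-2})$-Lipschitz. Moreover, $g_j(a)\le0$ if $a_j\le0$, and $g_j(a)\ge0$ if $a_j\ge1$.

The variable $u$ will carry the fine digits of $a$. Put $\Psi(a)=(\exp(\mathrm ia_j/h))_{j=1}^l$. On the open set where $\|u-\Psi(a)\|<3/4$, define

$$\hat a_j=a_j+h\operatorname{Arg}\big(u_j\exp(-\mathrm ia_j/h)\big).$$

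Then $|\hat a_j-a_j|<1$. Locally, $\hat a_j$ equals $h$ times a continuous branch of the argument of $u_j$. So it is locally independent of $a$, and its gradient in $u$ has norm at most $4h$.

Let $\chi$ equal $1$ on $[0,1/4]$, vanish on $[1/2,\infty)$, and be linear in between. Define

$$\hat g(a,u)=\chi(\|u-\Psi(a)\|)\,g(\hat a),\qquad U(a,u)=\min\{1,\ 4\|u-\Psi(a)\|+\|\hat g(a,u)\|_1\},$$

with $\hat g=0$ where $\hat a$ is undefined. Near every point, $\hat g$ and $U$ are Lipschitz with constant $O(1/h)$. Hence they are globally $O(1/h)$-Lipschitz.

For a unit vector $p\in\mathbb R^{n-3l-1}$, let $\Lambda(y)=\min\{1,(1-p^Ty)_+\}$ and

$$F_{f,p}(x)=\Big(h\hat g,\ \ h(u-\Psi(a)),\ \ -h(1-U)\Lambda p,\ \ v+\sqrt h\,\Lambda\Big).$$

This map is Lipschitz with a constant $L$ depending only on $r$.

*Monotonicity along a subspace.* Let $V=\{x:a=0,\ p^Ty=0\}$, which has codimension $l+1=r$. If $x-x'\in V$, then

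$$(F_{f,p}(x)-F_{f,p}(x'))^T(x-x')=h\|u-u'\|^2+(v-v')^2\ge0.$$

*The outward condition.* Given any $x$, we choose $z\in C$ block by block and bound each block's contribution to $F_{f,p}(x)^T(x-z)$.

- In the first block, take $z_j=a_j-\operatorname{sign}\hat g_j$ if $a_j\in[-1,2]$. Take $z_j=0$ if $a_j<-1$, where $\hat g_j\le0$, and $z_j=1$ if $a_j>2$, where $\hat g_j\ge0$. The contribution is at least $h\|\hat g\|_1$.
- In the second block, take $\Psi(a)-(u-\Psi(a))/\|u-\Psi(a)\|$, or $\Psi(a)$ if $u=\Psi(a)$. The contribution is at least $h\|u-\Psi(a)\|$.
- In the third block, take $p$. The contribution is at least $h(1-U)\Lambda^2$.
- In the last block, take $0$. The contribution is $v(v+\sqrt h\,\Lambda)\ge-h\Lambda^2/4$.

Since $0\le U,\Lambda\le1$, the total is at least

$$\frac{hU}4+h(1-U)\Lambda^2-\frac{h\Lambda^2}4\ge0.$$

Thus (1.4) holds.

*The reduction.* Suppose that an algorithm solves all these problems with at most $N<c\varepsilon^{-(4r-8)}$ evaluations. Given access to $f$, we simulate it as follows.

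At each query, compute $\hat g$ and $U$, using at most one evaluation of $f$. If $U<1$, then $\chi=1$ and $\|g(\hat a)\|_\infty<1$. Therefore

$$\|P\hat a-f(P\hat a)\|_\infty\le\|\hat a-f(P\hat a)\|_\infty<\eta,$$

and we stop with $P\hat a$. If $U=1$, we answer the query with

$$\big(h\hat g,\ h(u-\Psi(a)),\ 0,\ v+\sqrt h\big).$$

Suppose that $U<1$ does not occur within $N$ queries. Consider the $y$-components of these queries and of the algorithm's next point, whether that point is a query or its output. There are at most $N+1<n-3l-1$ of them, so some unit vector $p$ is orthogonal to them all. Every answer given is then a true value of $F_{f,p}$, so the next point must be the output. It lies in $C$, and the last coordinate of $F_{f,p}$ there is at least $\sqrt h=2\varepsilon$. This contradicts the correctness of the algorithm.

The simulation therefore finds an $\eta$-approximate fixed point of every $f$ with at most $N<c'\eta^{-(l-1)}$ evaluations. This contradicts the fixed-point lower bound. □

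### 4.3. Problems that are only solvable

For monotone maps, solvability implies (1.4). In codimension one it is no longer an adequate substitute.

**Proposition 1.** *Let $n\ge2$, $\varepsilon<1$ and $C=\{(y,0)\in\mathbb R^{n-1}\times\mathbb R:\|y\|\le1\}$. Consider the $4$-Lipschitz maps that have a zero in $C$ and are monotone along $\mathbb R^{n-1}\times\{0\}$. Every deterministic algorithm needs at least $2^{n-1}-1$ evaluations to find an $\varepsilon$-solution, in the worst case over these maps.*

*Proof.* A maximal $1/2$-separated subset of the unit ball of $\mathbb R^{n-1}$ has at least $2^{n-1}$ points. For each of its points $p$, the map

$$F_p(y,v)=(0,\min\{1,4\|y-p\|\})$$

belongs to the class. It equals $(0,1)$ unless $\|y-p\|<1/4$, and these exceptional regions are pairwise disjoint.

Answer $(0,1)$ to every query. If there are fewer than $2^{n-1}-1$ queries, some exceptional region contains neither a query nor the output. For the corresponding map, all answers are correct and the output has residual $1$. □

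## 5. Conclusions

With a safeguard that is inactive on solvable monotone problems, the modified RMIL algorithm drives the residual to zero for every continuous map that satisfies the outward condition on a compact convex set. If the map is monotone along a subspace of codimension $r$, the number of evaluations is bounded independently of the dimension, even though the subspace is unknown. For Lipschitz maps and $r\ge3$, the best dimension-free exponent of $1/\varepsilon$ for deterministic algorithms lies between $4r-8$ and $4r+12$.

Three limitations remain. The additive constant in the exponent is not determined. Convergence of the whole sequence is proved only under the Minty condition at every solution or under uniqueness. Finally, the safeguard maintains exponentially many words and searches for fixed points, so it is not a practical method. Whether a dimension-free evaluation bound can be attained with polynomial arithmetic cost for fixed $r$ is left open.
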